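# Scenario-Based Model Predictive Control under Fast Sampling: A Harmonic Law for the Violations of a Half-Space Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Scenario-Based Model Predictive Control (SCMPC) draws $K$ fresh disturbance scenarios at every time step and may remove $R$ of them. Its closed-loop guarantee does not involve the horizon length, so $K$ and $R$ can be kept fixed while the sampling period $h$ is reduced. This paper determines how the closed loop then behaves. It considers linear plants with a quadratic cost, unconstrained inputs, a fixed look-ahead time and one half-space constraint of relative degree one. Scenarios are removed so as to minimize the first stage cost.

For sub-Gaussian white noise and an interior initial state, the expected share of violating steps over a fixed duration is shown to be of exact order $h^{(1+\kappa)/2}$, where
$$\kappa=\frac1{R+1}+\dots+\frac1K .$$
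The exponent depends neither on the plant, nor on the weights, nor on the noise distribution. For $\kappa>1$, the cost of recovering from a start on the boundary is found up to a bounded term. Without removal, its leading coefficient is smallest for $K=6$. For Gaussian noise, this value is within 30% of a lower bound for all causal controllers with a bounded expected number of violations. Finally, if the noise also has square-integrable jumps of unbounded size towards the constraint, then the state stays bounded in mean over a fixed duration as $h\to0$ if and only if $R\ge1$.

## 1 Introduction

Stochastic Model Predictive Control permits a state constraint to be violated during a prescribed share of the time, in return for a lower cost. Its scenario-based variant imposes the constraint on finitely many simulated trajectories. It needs only samples of the disturbance, and each program that it solves is convex.

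Schildbach, Fagiano, Frei and Morari [1] made this method practical by bounding the time-average of the closed-loop violations. Building on the support rank [2] and on scenario removal [3], they obtain sample sizes that do not grow with the horizon. For one half-space constraint under additive noise, their bound is $(R+1)/(K+1)$, and it is attained almost exactly in their numerical example.

Later work has refined the sample sizes for structured problems [4] and the bounds for removal [5, 6], and has carried the guarantee over to barrier functions [7]. These results bound the risk of a single program, and they do not determine how often the closed loop comes near the constraint. It is known that the closed loop can be conservative for this reason, and adaptive tightening has been proposed as a remedy [8].

The independence of the horizon raises a question that appears not to have been studied. Suppose that the plant, the look-ahead time and the pair $(K,R)$ are fixed, and the controller is run faster. The guarantee stays the same, but many more scenarios are drawn per unit of time. What controller emerges, and how often does it violate the constraint?

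This paper answers the question for linear plants with a quadratic cost, unconstrained inputs and one half-space constraint of relative degree one, under removal by first stage cost. For sub-Gaussian noise, the input at a small distance $y$ from the boundary is approximately an order statistic of $K$ exponential variables, divided by $2y$. The distance therefore has approximately the generator of a Bessel process, whose dimension is one plus a difference of harmonic numbers. This yields the exact order of the violation frequency (Theorem 11) and a sharp cost formula that ranks the pairs $(K,R)$ (Theorem 12). Jumps have a different effect: without removal, jumps that occur only in the scenarios drive the state out of their entire range (Theorem 14).

The closest mathematical work is by Lifshits and Nikitin [9]. They find the least energy needed to stay above one Wiener path, using its concave majorant, and they optimize over a class of adaptive diffusion strategies. The benchmark in Theorem 12(c) corresponds to their adaptive constant. Feedback of order $1/y$ is also familiar from state-constrained stochastic control [10] and stochastic barrier functions [11]. The exponential law for the crossing of a line is classical [12], and the test functions below follow Lamperti's method for chains with vanishing drift [13]. What is new here is the analysis of the randomized receding-horizon law and its dependence on $K$ and $R$.

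Sections 2 and 3 introduce the problem and the controller. Section 4 describes the feedback law, Section 5 derives the violation frequency, and Section 6 concerns the choice of $(K,R)$. Numerical values and conclusions follow in Sections 7 and 8.

## 2 Control Problem

Consider the system
$$x_{t+1}=x_t+h(Ax_t+Bu_t)+w_t ,\tag{1}$$
with sampling period $h>0$. The matrices $A,B$ and the initial state $x_0$ do not depend on $h$.

**Assumption 1 (Control Problem).** (a) The state is measured and the inputs are unconstrained. (b) The constraint set is $\mathbb X=\{x: y(x)\ge0\}$, where $y(x)=g^{\mathsf T}x+g_0$ and $e:=B^{\mathsf T}g\ne0$. (c) The stage cost is $\ell(x,u)=|Q_\ell x|^2+|R_\ell u|^2$, with $R_\ell$ invertible.

Unlike in [1], no input bound is imposed. This makes every scenario program feasible, also under unbounded noise.

**Assumption 2 (Diffusive Disturbance).** The disturbance is $w_t=\sqrt h\,\delta_t$. The $\delta_t$ are i.i.d., their law does not depend on $h$, and $\mathbf E\exp(v^{\mathsf T}\delta_t)\le\exp(\nu|v|^2/2)$ for some $\nu$ and all $v$. The variable $\xi_t:=-g^{\mathsf T}\delta_t$ has positive variance.

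In particular, $\delta_t$ has mean zero. By scaling $y$, changing input coordinates and scaling the cost, it can be arranged that
$$\operatorname{Var}\xi_t=1,\qquad R_\ell=I,\qquad |e|=1 .$$
This normalization is used throughout. Write $y_t=y(x_t)$, and let $M_t=\mathbf 1\{y_{t+1}<0\}$ indicate a violation.

The letters $c,C$ denote positive constants that may change from line to line. They may depend on the problem data, on $(K,R)$ and on the order of a moment, but not on $h$ or the current state. All statements concern sufficiently small $h$. Positive and negative parts are written $z^+$ and $z^-$.

## 3 Scenario-Based Model Predictive Control

Fix a look-ahead time $\tau>0$ and integers $K>R\ge0$, and put $N=\lceil\tau/h\rceil$. At every step, $K$ scenarios $(w^{(k)}_0,\dots,w^{(k)}_{N-1})$ are drawn from the law of the disturbance, independently of each other and of everything else. Let $x_i^{(k)}$ be the prediction of (1) from the current state under scenario $k$. For a set $\Omega$ of $K-R$ scenarios, the finite-horizon scenario program is
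$$\min_{u_0,\dots,u_{N-1}}\ \frac1K\sum_{k=1}^K\sum_{i=0}^{N-1}\ell(x_i^{(k)},u_i)\qquad\text{s.t.}\quad x_i^{(k)}\in\mathbb X\quad\forall\, i=1,\dots,N,\ k\in\Omega .\tag{2}$$

**Definition 3 (Removal Rule).** The controller selects a set $\Omega$ for which the solution of (2) has the smallest first stage cost, i.e. the smallest $|u_0|$. Ties are broken by a fixed rule, and the input $u_0$ is applied.

This is the optimal removal of [1], scored by the first stage cost. For $R=1$ it is also the greedy removal of [1] with that score. Other removal rules are not covered here.

A violation requires the realized $-g^{\mathsf T}w_t$ to exceed its first-step counterpart in every retained scenario. Exchangeability therefore gives the bound of [1],
$$\mathbf E M_t\le\frac{R+1}{K+1}.\tag{3}$$
The results below are expressed through
$$\kappa:=\sum_{j=R+1}^K\frac1j,\qquad \varsigma:=\sum_{j=R+1}^K\frac1{j^2}.$$

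## 4 Structure of the Feedback Law

### 4.1 Scenario Slope

**Definition 4 (Scenario Slope).** Let $V_i^{(k)}=-g^{\mathsf T}\sum_{j<i}w_j^{(k)}$. The *slope* of scenario $k$ at distance $y$ is
$$s^{(k)}(y):=\max_{1\le i\le N}\frac{(V_i^{(k)}-y)^+}{ih}.$$
The $(R+1)$-th largest of the $K$ slopes is denoted $s(y)$.

Directly from the definition, $s(y)$ is nonincreasing, $y+hs(y)$ is nondecreasing, and
$$y+hs(y)\ge\max\{y,\ \min_kV_1^{(k)}\}.\tag{4}$$
Put $Z:=1+\max_{k,i}\big|\sum_{j<i}w_j^{(k)}\big|$ and $\Xi:=|x|+Z$. The next two lemmas are deterministic, so they do not need Assumption 2.

**Lemma 5 (First Input).** Under Assumption 1, program (2) has a unique solution. The applied input $u$ satisfies, with $s=s(y(x))$,
$$|u-se|\le C\big(\Xi+\sqrt{s\,\Xi}\big).$$

Thus the plant and the weights enter only at lower order when the slope is large.

**Lemma 6 (Pathwise Bound).** Let Assumption 1 hold, $nh\le\mathcal T$ and $\bar y\ge0$. Let $s_t$ and $\sigma_t$ denote $s(y_t)$ and $s(\bar y)$ for the scenarios drawn at time $t$, and let $\omega=\max_{j\le n}|\sum_{t<j}w_t|$. Then
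$$\max_{t\le n}|x_t|+h\sum_{t<n}s_t\le C_{\mathcal T}\Big(1+|x_0|+\bar y+\omega+\Big(h\sum_{t<n}Z_t^2\Big)^{1/2}+h\sum_{t<n}\sigma_t\Big).$$

### 4.2 Distribution of the Slope

Distances are also measured in units of one noise step, $Y:=y/\sqrt h$. Let $\|\cdot\|_q$ denote the $L^q$ norm for a fixed current state.

**Lemma 7 (Moments of the Slope).** Let Assumption 2 hold and $Y\ge1$. Then $\|s(y)\|_q\le C/y$ for every $q$, and
$$\mathbf E[2ys(y)]=\kappa+O(Y^{-1/2}+y),\qquad \mathbf E[(2ys(y))^2]=\kappa^2+\varsigma+O(Y^{-1/2}+y).$$

Lemmas 5–7 are proved in the Appendix.

## 5 Closed-Loop Properties

Assumptions 1 and 2 hold throughout this section. Define
$$\hat y=\max\{y,\sqrt h\},\qquad \hat Y=\max\{Y,1\},\qquad \langle x\rangle=1+|x|+Y^-,\qquad\theta=\hat y\langle x\rangle^2 .$$
With $a:=g^{\mathsf T}Ax+e^{\mathsf T}u$, the next value of $y$ is $y'=y+ha-\sqrt h\,\xi$, where $\xi$ is independent of $a$. Write $Y'=y'/\sqrt h$.

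The first-step constraint holds for at least one scenario, so
$$(Y')^-\le|\xi|+\max_k|V_1^{(k)}|/\sqrt h .\tag{5}$$
The right-hand side has bounded moments of all orders. The same is true of $Z$, of $s(1)$, and of $\omega$ over a bounded duration. Hence Lemma 6 with $\bar y=1$ yields
$$\mathbf E\langle x_t\rangle^q\le C_{\mathcal T}\langle x_0\rangle^q\qquad\text{for }th\le\mathcal T .\tag{6}$$

The monotonicity of $y+hs(y)$ and Lemma 7 give $\|s\|_q\le C(1+Y^-)/\hat y$ at every state. Together with Lemma 5, this shows
$$\hat y\,\|u-se\|_q+\hat y\,\|a-s\|_q\le C(\sqrt\theta+\theta).\tag{7}$$
Since $Y+\sqrt h\,s(y)\le\hat Y+\sqrt h\,s(\hat y)$, it also follows that
$$\|(Y'-\hat Y)^+\|_q\le C(1+\theta).\tag{8}$$

### 5.1 Generator

For a function $f$ of the distance, let
$$\mathcal Lf(x):=\frac{\mathbf E[f(y')\mid x]-f(y)}h,\qquad \mathcal Bf(y):=\frac12f''(y)+\frac\kappa{2y}f'(y).$$
Here $\mathcal B$ is the generator of the Bessel process of dimension $1+\kappa$. Set $\mathcal Bf=0$ where $f$ is locally constant.

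**Lemma 8 (Generator).** Let $\alpha\in\mathbb R$ and $q=|\alpha|+4$. Suppose that $f\in C^3(\mathbb R)$ is constant on $(-\infty,\sqrt h]$ and that $|f^{(j)}(v)|\le v^{\alpha-j}$ for $v>0$ and $j=1,2,3$. Then at every state
$$|\mathcal Lf-\mathcal Bf|\le C\hat y^{\alpha-2}\big(\hat Y^{-1/2}+\sqrt\theta+\theta^q\big).$$

*Proof.* If $Y<1$, then $\mathcal Bf=0$ and $|f(y')-f(y)|\le h^{\alpha/2}\max\{Y',1\}^{|\alpha|+1}$. The claim follows from (8).

Let $Y\ge1$ and $\rho=(y'-y)/y$. By (7) and Lemma 7, for every $j$,
$$y\|a\|_j\le C(1+\theta),\qquad \|\rho\|_j\le C(1+\theta)/Y.\tag{9}$$
The remainder of the second-order Taylor expansion of $f(y')$ at $y$ is at most
$$Cy^\alpha\big(|\rho|^3+Y^{q-3}|\rho|^q\big).$$
For $|\rho|\le\frac12$, this follows from the bound on $f'''$. For $|\rho|>\frac12$, it follows from the bounds on $f',f''$ and from $|f(y')-f(y)|\le y^\alpha\big(Y^{q-3}+(1+|\rho|)^{q-3}\big)$. Since $h=y^2/Y^2$, the remainder contributes at most $Cy^{\alpha-2}Y^{-1}(1+\theta)^q$ to $\mathcal Lf$.

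The two Taylor terms contribute $f'(y)\mathbf Ea+\frac12f''(y)(1+h\mathbf Ea^2)$. By (9), $h\mathbf Ea^2\le CY^{-2}(1+\theta)^2$. By (7), Lemma 7 and $y\le\theta$, one has $2y\mathbf Ea=\kappa+O(Y^{-1/2}+\sqrt\theta+\theta)$. ∎

Two test functions are now constructed. Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$. Let $\phi(v)=v^{1/8}/(1+v^{1/8})$. For a level $r\in[\sqrt h,1]$, define $f_\pm$ up to a constant by
$$f_\pm'(v)=v^{-\kappa}\chi(v/r)\big(3\pm\phi(v)\pm\phi(v/r)\big).$$
The bracket lies in $[1,5]$. Up to a factor independent of $r$, both functions satisfy Lemma 8 with $\alpha=1-\kappa$. Since $v\phi'(v)\ge\frac1{32}\min\{v^{1/8},v^{-1/8}\}$,
$$\pm\mathcal Bf_\pm(y)\ge\tfrac1{64}\,y^{-1-\kappa}\big(y^{1/8}+(r/y)^{1/8}\big)\qquad\text{for }2r\le y\le1 .$$

Call a state *regular* if $\hat y\langle x\rangle^4\le\epsilon_0$, where $\epsilon_0\le1$ is a small constant. At a regular state $\theta\le\hat y^{1/2}$, so the error in Lemma 8 is at most $C\hat y^{-1-\kappa}(\hat Y^{-1/2}+\hat y^{1/4})$. At an irregular state $\hat y^{-1}\le C\langle x\rangle^4$ and $\theta\le C\langle x\rangle^3$, so all terms are $O(\langle x\rangle^p)$ with
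$$p:=8\kappa+20 .$$
Hence $\epsilon_0$ and a constant $L\ge2$ can be fixed, independently of $r$, so that
$$\pm\mathcal Lf_\pm\ge c\,y^{-1-\kappa}(r/y)^{1/8}-C\langle x\rangle^p\mathbf 1_{\rm irr}\qquad\text{for }y\ge Lr .\tag{10}$$
For $r=\sqrt h$, the same estimates also give
$$\mathcal Lf_-\le Ch^{-(1+\kappa)/2}\mathbf 1\{Y<L\}+C\langle x\rangle^p\mathbf 1_{\rm irr}\qquad\text{at every state.}\tag{11}$$

### 5.2 Time Spent near the Boundary

For a condition $E$ on the state, put
$$O_n(E):=h\sum_{t=0}^n\mathbf P[x_t\text{ satisfies }E],\qquad \Lambda_n:=(1+nh)\max_{t\le n}\mathbf E\langle x_t\rangle^p .$$
By (6) and the Markov property, $\Lambda_{n+j}\le C\Lambda_n$ for bounded $j$. The constants in the next two lemmas do not depend on $x_0$ or $n$.

**Lemma 9 (Boundary Layer).** There are constants $n_0$ and $L_1\ge2L$ such that
$$O_n(Y<L)\le C\,O_{n+n_0}(Y\in I)+Ch^{1+\kappa}\Lambda_n$$
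holds both for $I=(-\infty,0)$ and for $I=[L,L_1]$.

*Proof.* Choose $\eta>0$ such that $\xi\ge3\eta$ and $\xi\le-3\eta$ both have positive probability. Consider states with $Y<L$ and $\langle x\rangle\le h^{-1/8}$. There $\theta\le Lh^{1/4}$. By (7), uniformly over these states,
$$|Y'-(Y+\sqrt h\,s-\xi)|\le\eta\qquad\text{with probability }1-o(1).$$

*Downward steps.* A random walk with steps $\xi$ stays below the line $\eta i$ forever with positive probability. Indeed, its excess over the line is finite by the strong law, and any fixed number of initial steps may be nonpositive. If all $K$ scenarios stay below this line and $Y\ge0$, then $\sqrt h\,s\le\eta$. Hence $\mathbf P[Y'\le Y-\eta]\ge c$ for $Y\ge0$.

*Upward steps.* With probability at least $c$, all $V_1^{(k)}$ are nonnegative and $\xi\le-3\eta$. By (4) and (8), $\mathbf P[Y^++\eta\le Y'\le L_1]\ge c$ if $L_1$ is large.

Let $n_0=\lceil L/\eta\rceil+1$. From any state with $Y<L$, the chain therefore visits $\{Y\in I\}$ or $\{\langle x\rangle>h^{-1/8}\}$ within $n_0$ steps with probability at least $c^{n_0}$. Sum over the starting times, and use $\mathbf P[\langle x_t\rangle>h^{-1/8}]\le h^{1+\kappa}\mathbf E\langle x_t\rangle^p$. ∎

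**Lemma 10 (Occupation Bound).** Let $\sqrt h\le r\le1$.

(a) If $y_0>0$, then $O_n(y\le r)\le Cr^{1+\kappa}(\Lambda_n+y_0^{-\kappa})$.

(b) If $\kappa>1$, then $O_n(y\le r)\le Cr^2\Lambda_n$ for every $y_0$.

*Proof.* Normalize $f_+(1)=0$ and put $F(v)=f_+(\max\{v,Lr\})$. Then $F\ge f_+$, with equality for $v\ge Lr$, and $F$ is minimal on $v\le Lr$. Hence $\mathcal LF\ge\mathcal Lf_+$ for $y\ge Lr$, and $\mathcal LF\ge0$ otherwise. Summing (10) along the trajectory gives
$$O_n(Lr\le y\le L_1r)\le Cr^{1+\kappa}\big(\mathbf EF(y_{n+1})-F(y_0)+\Lambda_n\big).$$
Here $F(y)\le C\langle x\rangle$. Moreover, $-F(y_0)\le5y_0^{-\kappa}$ in case (a), and $-F(y_0)\le Cr^{1-\kappa}$ in case (b).

Apply this estimate at the levels $2^j\sqrt h\le r$ and sum the geometric series. The remaining set $\{Y<L\}$ is covered by Lemma 9 with $I=[L,L_1]$. ∎

### 5.3 Violation Frequency

**Theorem 11 (Harmonic Law).** Let Assumptions 1 and 2 hold, with the removal rule of Definition 3, and let $y_0>0$. For every $\Lambda$ there are $c,C,h_0>0$ such that
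$$c\,h^{(1+\kappa)/2}\ \le\ \mathbf E\Big[\frac1T\sum_{t=0}^{T-1}M_t\Big]\ \le\ C\,h^{(1+\kappa)/2}$$
whenever $h\le h_0$, $T\ge1/h$ and $\max_{t\le T}\mathbf E|x_t|^p\le\Lambda$. The moment condition holds automatically, with $\Lambda$ independent of $h$, if the duration $Th$ is bounded.

*Proof.* The last sentence is (6). By (5), $\Lambda_T\le CTh$. The upper bound is then Lemma 10(a) with $r=\sqrt h$.

The lower bound takes three steps. Let $n_1=\lfloor1/(4h)\rfloor$, and define
$$\mathcal S=\{x:\ |x|\le b,\ \eta/2\le y\le\eta\}.$$

*Step 1: for each $b$ and all sufficiently small $\eta$, a trajectory started in $\mathcal S$ has $O_{n_1}(Y<L)\ge c\,h^{(1+\kappa)/2}$, with $c$ depending on $b$ and $\eta$.*

Take $r=\sqrt h$, normalize $f_-(2\eta)=0$, and put $F=\min\{f_-,0\}$. Then $\mathcal LF\le0$ for $y\ge2\eta$, and $\mathcal LF\le\mathcal Lf_-$ otherwise. An irregular state with $\hat y\le2\eta$ satisfies $1\le C\eta^2\langle x\rangle^8$. Hence (11) and (6) give, for every $n\le n_1$,
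$$\mathbf EF(y_n)-F(y_0)\le Ch^{-(1+\kappa)/2}O_{n_1}(Y<L)+C_b\eta^2 ,$$
where $C_b$ does not depend on $\eta$.

On the left, $-F(y_0)\ge\int_\eta^{2\eta}v^{-\kappa}dv\ge c\eta^{1-\kappa}$. By Lemma 10(a), the average of $-\mathbf EF(y_n)$ over $n\le n_1$ is at most
$$C\int_{\sqrt h}^{2\eta}v^{-\kappa}\,O_{n_1}(y\le v)\,dv\le C_b\eta^{2-\kappa}.$$
Therefore $h^{-(1+\kappa)/2}O_{n_1}(Y<L)\ge c\eta^{1-\kappa}-C_b\eta^{2-\kappa}$, which is positive for small $\eta$.

*Step 2: for each $b_0$ there is $b$ such that, for every $\eta\in(0,1)$, the set $\mathcal S$ is reached within $n_1$ steps from any state with $|x|\le b_0$ and $y\ge\eta$, with a probability bounded below independently of $h$.*

Let $\bar y$ bound $|y|$ on $\{|x|\le b_0\}$, and let $\Sigma$ be the covariance of $\delta_t$. Put $b_1=(\bar y+2)|\Sigma g|+1$ and $b=b_0+b_1+1$. For $\tau_1\le\frac14$ and $n=\lfloor\tau_1/h\rfloor$, consider the following event for the realized disturbance:
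$$\sum_{t<n}g^{\mathsf T}w_t<-\bar y-1,\qquad\max_{j\le n}\Big|\sum_{t<j}w_t\Big|<b_1,\qquad\max_{t<n}|g^{\mathsf T}w_t|<\eta/4 .$$
The straight path from $0$ to $-(\bar y+2)\Sigma g$ lies in the support of Brownian motion with covariance $\Sigma$. By Donsker's theorem, the event has a probability bounded below as $h\to0$, for each fixed $\tau_1$.

Let $t^*$ be the first time at which $y\le\eta$ or $|x|>b$. The scenarios are independent of the realized disturbance. So, even conditionally on the latter, Lemmas 5 and 7 bound the mean of $|Ax_t+Bu_t|\mathbf 1\{t<t^*\}$ by a constant depending on $b$ and $\eta$. For small $\tau_1$, with conditional probability at least $\frac12$,
$$(1+|g|)\,h\sum_{t<\min\{t^*,n\}}|Ax_t+Bu_t|\le\eta/4 .$$
On both events, $|x|$ stays below $b$ up to time $\min\{t^*,n\}$. The distance reaches the level $\eta$ by time $n$, in steps of size at most $\eta/2$. Hence $x_{t^*}\in\mathcal S$.

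*Step 3: summation.* Choose $b_0$ with $\mathbf P[|x_t|>b_0]\le\frac14$ for all $t\le T$, and take $b$ from Step 2. Choose $\eta$ small enough for Step 1, and so that Lemma 10(a) gives $\sum_{t\le T}\mathbf P[y_t<\eta]\le T/16$. The events $G_t=\{|x_t|\le b_0,\ y_t\ge\eta\}$ then satisfy $\sum_{t\le T/4}\mathbf P[G_t]\ge T/8$.

By Steps 1 and 2 and the strong Markov property,
$$h\sum_{j=0}^{2n_1}\mathbf P[Y_{t+j}<L]\ge c\,h^{(1+\kappa)/2}\,\mathbf P[G_t].$$
Sum over $t\le T/4$. Each time index occurs at most $1/h$ times, so
$$\sum_{t\le3T/4}\mathbf P[Y_t<L]\ge cTh^{(1+\kappa)/2}.$$
Lemma 9 with $I=(-\infty,0)$ converts this into the lower bound, because its error term is of the smaller order $Th^{1+\kappa}$ after division by $h$. ∎

If the closed loop has $p$-th moments bounded uniformly in $t$ and $h$, the theorem applies to all $T\ge1/h$, and hence to the long-run expected average. Whether this is so is a question of stability, which depends on the plant and is not addressed here.

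Since $\kappa\ge\ln\frac{K+1}{R+1}$, a pair that is admissible for the level $\varepsilon$ according to (3) has a violation frequency of $O(h^{(1+\ln(1/\varepsilon))/2})$. Even a single scenario gives the order $h$, and so it meets any fixed level $\varepsilon$ once the sampling is fast enough.

## 6 Choice of the Sample-Removal Pair

### 6.1 Cost of Recovery

Under fast sampling, the level $\varepsilon$ no longer restricts the choice of $(K,R)$, so the pairs should be compared by their cost. Consider a start on the boundary of $\mathbb X$, as in the example of [1]. Fix a duration $\mathcal T>0$, let $T=\lceil\mathcal T/h\rceil$, and define
$$\mathcal J_h:=h\sum_{t<T}\mathbf E\,\ell(x_t,u_t).$$

**Theorem 12 (Recovery Cost).** Let Assumptions 1 and 2 hold, with the normalization of Section 2, and let $y_0=0$.

(a) If $\kappa>1$, then SCMPC with the rule of Definition 3 makes a bounded expected number of violations as $h\to0$, and
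$$\mathcal J_h=\Gamma_{K,R}\ln\frac1h+O(1),\qquad \Gamma_{K,R}:=\frac{\kappa^2+\varsigma}{4(\kappa-1)}=1+\frac{(\kappa-2)^2+\varsigma}{4(\kappa-1)} .$$

(b) Among all $K\ge2$, the coefficient $\Gamma_{K,0}$ is smallest for $K=6$, where it equals $1.2920\ldots$. If $R\to\infty$ and $R/K\to\exp(-2)$, then $\Gamma_{K,R}\to1$.

(c) If $\xi_t$ is Gaussian, then every family of causal, possibly randomized, controllers with a bounded expected number of violations has $\mathcal J_h\ge(1-o(1))\ln\frac1h$.

*Proof.* (a) The number of violations is bounded by Lemma 10(b) with $r=\sqrt h$, and the state cost is bounded by (6). Define the error function
$$\mathcal E(x)=\hat y^{-2}\big(\hat Y^{-1/2}+\hat y^{1/4}\big)+\langle x\rangle^p .$$
Lemma 10(b), applied to dyadic ranges of $\hat y$, gives $h\sum_{t\le2T}\mathbf E\,\mathcal E(x_t)\le C$. By (7) and Lemma 7, treating regular and irregular states separately,
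$$\mathbf E[|u|^2\mid x]=\tfrac14(\kappa^2+\varsigma)\hat y^{-2}+O\big(\mathcal E(x)+(Y^-)^2/h\big).\tag{12}$$

The last term is controlled one step earlier. By (5) and the Cauchy–Schwarz inequality, $\mathbf E[((Y')^-)^2\mid x]\le C\,\mathbf P[Y'<0\mid x]^{1/2}$. For $Y\ge1$, (9) bounds this probability by $CY^{-6}(1+\theta)^6$. Hence $\mathbf E[((Y')^-)^2\mid x]/h\le C\mathcal E(x)$ at every state. The errors in (12) thus contribute $O(1)$ in total.

Now take $f(v)=\int_1^v\chi(z/\sqrt h)\,dz/z$. Lemma 8 with $\alpha=0$ gives $\mathcal Lf=\frac12(\kappa-1)\hat y^{-2}+O(\mathcal E)$, and $f(y_0)=-\frac12\ln\frac1h+O(1)$. Therefore, for $n\le2T$,
$$h\sum_{t<n}\mathbf E|u_t|^2=\Gamma_{K,R}\Big(\ln\frac1h+2\,\mathbf Ef(y_n)\Big)+O(1).$$
Since $|f(y)|\le|\ln\hat y|+C$, Lemma 10(b) and (6) show that $h\sum_{n\le2T}\mathbf E|f(y_n)|\le C$. So each of the ranges $[T/2,T]$ and $[T,2T]$ contains an $n$ with $\mathbf E|f(y_n)|\le C$. The left-hand side above is nondecreasing in $n$, which proves the claim for $n=T$.

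(b) For $K=2,\dots,7$, the values of $\Gamma_{K,0}$ are, to four decimals,
$$1.7500,\quad1.4167,\quad1.3301,\quad1.3008,\quad1.2920,\quad1.2924 .$$
The expression $(\kappa^2+\varsigma)/(\kappa-1)$ increases in $\varsigma$, and it increases in $\kappa$ for $\kappa\ge1+\sqrt{1+\varsigma}$. At $K=7$ this condition reads $2.592\ldots\ge2.584\ldots$. Hence $\Gamma_{K,0}\ge\Gamma_{7,0}$ for $K\ge7$. In the stated limit, $\kappa\to2$ and $\varsigma\to0$.

(c) Let $n=\lfloor\tau_1/h\rfloor$ for a small $\tau_1>0$, and write $\|z\|^2=h\sum_{t<n}\mathbf E|z_t|^2$. Let $P$ be the law of $(Y_1,\dots,Y_n)$, and let $P_0$ be the law of a standard Gaussian random walk. Given the past, $Y_{t+1}$ is normal with mean $Y_t+\sqrt h\,a_t$ and variance one. The chain rule and the convexity of relative entropy give $D(P\|P_0)\le\frac12\|a\|^2$.

Let $E$ be the event that at most $\ln\frac1h$ of the coordinates are negative. By Markov's inequality, $P(E)\to1$. By Sparre Andersen's theorem [14, XII.8], exactly $j$ coordinates are negative with $P_0$-probability $\binom{2j}j\binom{2n-2j}{n-j}4^{-n}$. Hence $P_0(E)\le C\big(\ln(1/h)/n\big)^{1/2}$, and
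$$\tfrac12\|a\|^2\ge P(E)\ln\frac1{P_0(E)}-\ln2\ge\Big(\frac12-o(1)\Big)\ln\frac1h .$$
Gronwall's inequality gives $\|x\|\le C(1+\tau_1\|u\|)$, so $\|a\|\le(1+C\tau_1)\|u\|+C$. Let $h\to0$, and then $\tau_1\to0$. ∎

The formula separates two losses. The term $(\kappa-2)^2$ is due to a mean input of the wrong size. The term $\varsigma$ is the variance caused by resampling, and removal can make it arbitrarily small.

### 6.2 Outliers

It is observed in [1] that unlikely scenarios can make the controller erratic, and removal is proposed as a remedy. Under fast sampling, this effect can be made precise.

**Assumption 13 (Jumps).** The disturbance is $w_t=\sqrt h\,\delta_t+\beta_tv_t$, with $\delta_t$ as in Assumption 2. The $\beta_t$ are i.i.d. Bernoulli variables with mean $\lambda h$, where $\lambda>0$. The $v_t$ are i.i.d. with a fixed law and $\mathbf E|v_t|^2<\infty$, and the three sequences are independent. The range of the jumps, $J:=\operatorname{ess\,sup}(-g^{\mathsf T}v_t)$, lies in $(0,\infty]$.

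**Theorem 14 (One Removal Is Necessary and Sufficient).** Let Assumptions 1 and 13 hold, with the rule of Definition 3, and let $T=\lceil\mathcal T/h\rceil$ for a fixed $\mathcal T>0$.

(a) If $R=0$, then for every $J_1<J$,
$$\frac1T\sum_{t<T}\mathbf P[y_t\le J_1]\le\frac C{\sqrt{\ln(1/h)}} .$$
In particular, if $J=\infty$, then $\frac1T\sum_{t<T}\mathbf E|x_t|\to\infty$ as $h\to0$.

(b) If $R\ge1$, then $\mathbf E\max_{t\le T}|x_t|\le C$. If also $J=\infty$, then the expected share of violating steps is at least $ch$.

*Proof.* The increments of $V^{(k)}$ have mean at most $m_0h$, for some $m_0\ge0$, and variance at most $Ch$. The Hájek–Rényi inequality [15] states that sums $S_i$ of independent centered variables with variances $d_i$ satisfy $\mathbf P[\exists i:|S_i|\ge b_i]\le\sum_id_i/b_i^2$, for positive nondecreasing $b_i$. Taking $b_i=\bar y+zih$ with $\bar y\ge1$ and $z>0$ gives
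$$\mathbf P[s^{(k)}(\bar y)>m_0+z]\le C\min\Big\{\frac1{z\bar y},\ \frac1{z^2h}\Big\}.\tag{13}$$
Moreover, $\mathbf EZ^2$ and $\mathbf E\omega$ are bounded, by Doob's inequality.

(a) Integrating (13) yields $\mathbf Es(\bar y)\le C\big(1+\ln(1/h)/\bar y\big)$. Lemma 6 with $\bar y=\sqrt{\ln(1/h)}$ then gives
$$h\sum_{t<T}\mathbf Es_t\le C\sqrt{\ln(1/h)} .\tag{14}$$

Choose $\eta>0$ with $J_1+2\eta<J$. Let $E_i$ be the event that the first jump of scenario 1 occurs in its $i$-th step, that this jump contributes more than $J_1+2\eta$ to $V^{(1)}_i$, and that the diffusive part of $V_i^{(1)}$ is at least $-\eta$. These events are disjoint. By Chebyshev's inequality, $\mathbf P[E_i]\ge ch$ for all $i\le\tau_1/h$, if $\tau_1\le\tau$ is a small constant.

If $y\le J_1$, then $s(y)\ge\eta/(ih)$ on $E_i$. Consequently,
$$\mathbf Es(y)\ge c\sum_{i\le\tau_1/h}\frac1i\ge c\ln\frac1h .$$
Comparison with (14) proves the bound. If $J=\infty$, then $J_1$ is arbitrary, so the mean state diverges.

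(b) Now $s(1)$ exceeds a level only if at least two independent slopes do. By (13), $\mathbf P[s(1)>m_0+z]\le C/z^2$. Hence $\mathbf Es(1)\le C$, and Lemma 6 bounds the state.

It follows that, at each time, $\Xi_t$ is below a fixed constant with probability at least $\frac12$. Since $hs\le C\Xi$, Lemma 5 shows that $y_t+ha_t$ is then below a fixed constant too. If $J=\infty$, the realized $-g^{\mathsf T}w_t$ exceeds this constant with probability at least $ch$. ∎

The divergence in (a) comes from the harmonic series. A simulated jump $i$ steps ahead moves the real plant by about $1/i$ of its excess over the current distance, and it is never followed by the corresponding real jump. This happens for every $K$ and every jump rate, although the effect is only logarithmic in $h$. Part (b) also shows that Theorem 11 does not extend to jump disturbances in general.

## 7 Numerical Values

The table evaluates the formulas of Theorems 11 and 12; it is not a simulation. The last four pairs are among those used for the individual constraints in the example of [1].

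| $(K,R)$ | Bound (3) | $\kappa$ | Violation frequency | $\Gamma_{K,R}$ |
|---|---|---|---|---|
| $(1,0)$ | 50% | 1.000 | $\Theta(h)$ | – |
| $(2,0)$ | 33.3% | 1.500 | $\Theta(h^{1.25})$ | 1.750 |
| $(6,0)$ | 14.3% | 2.450 | $\Theta(h^{1.725})$ | 1.292 |
| $(9,0)$ | 10% | 2.829 | $\Theta(h^{1.914\ldots})$ | 1.304 |
| $(1010,100)$ | 10% | 2.308 | $\Theta(h^{1.654\ldots})$ | 1.020 |
| $(19,0)$ | 5% | 3.548 | $\Theta(h^{2.273\ldots})$ | 1.391 |
| $(2020,100)$ | 5% | 3.001 | $\Theta(h^{2.000\ldots})$ | 1.126 |

Pairs with the same guarantee (3) have violation frequencies of different orders. Removal lowers the recovery cost at the levels 5% and 10%, but it does not do so at every level. The pairs $(2,0)$ and $(5,1)$ both guarantee $1/3$, and their coefficients are $1.750$ and $1.862$. None of this conflicts with the experiment in [1], which uses a fixed sampling period and $N=5$.

## 8 Conclusion

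For one half-space constraint of relative degree one, with unconstrained inputs and a quadratic cost, the pair $(K,R)$ changes its role under fast sampling. Under sub-Gaussian noise, it sets the exponent of the violation frequency and the coefficient of the recovery cost, through two harmonic sums. Under unbounded square-integrable jumps, removing one scenario decides whether the state remains bounded in mean. The results keep $(K,R)$ fixed as $h\to0$ and use removal by first stage cost. Input bounds, corners of $\mathbb X$, higher relative degree and other removal rules remain open.

## Appendix: Proofs of Lemmas 5, 6 and 7

### Proof of Lemma 5

Fix $\Omega$ and put $s_\Omega=\max_{k\in\Omega}s^{(k)}(y)$. Let $\Phi=I+hA$, and let $(Gu)_i=h\sum_{j<i}\Phi^{i-1-j}Bu_j$ be the forced response. In this proof, $\|u\|^2=h\sum_j|u_j|^2$.

By Gronwall's inequality, the free responses $p_i^{(k)}$ and their average $p_i$ are $O(\Xi)$, and $y(p_i^{(k)})=y-V_i^{(k)}+O(\Xi\, ih)$. So (2) is equivalent to
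$$\min_u\ \|u\|^2+h\sum_{i<N}|Q_\ell(p_i+(Gu)_i)|^2\qquad\text{s.t.}\quad g^{\mathsf T}(Gu)_i\ge o_i,\quad i=1,\dots,N,$$
where $o_i=-\min_{k\in\Omega}y(p_i^{(k)})\le C\Xi$. The number $S:=\max_io_i^+/(ih)$ satisfies $|S-s_\Omega|\le C\Xi$. Put $D=\Xi+\sqrt{S\,\Xi}$.

*Size of the solution.* Let $z_0=0,z_1,\dots,z_N$ be any sequence, with $\dot z_i=(z_{i+1}-z_i)/h$. The input defined recursively by
$$v_i=e\big(\dot z_i-g^{\mathsf T}A(Gv)_i\big)\tag{15}$$
satisfies $g^{\mathsf T}(Gv)_i=z_i$. By Gronwall's inequality, $\|v\|\le C\|\dot z\|$.

The choice $z_i=\min\{Sih,C\Xi\}$ is feasible and has $\|\dot z\|^2\le CS\Xi$. The program is strictly convex, so it has a unique solution $u$. Comparing costs gives $\|u\|\le CD$, and therefore $\max_i|(Gu)_i|\le CD$.

*Multipliers.* There are $\mu_1,\dots,\mu_N\ge0$, vanishing at inactive constraints, such that
$$u_j+q_j=\sum_{i>j}\mu_iB^{\mathsf T}(\Phi^{\mathsf T})^{i-1-j}g .$$
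Here $q_j$ is the gradient term of the state cost, and $|q_j|\le CD$. Take the inner product with the input (15) for $z_i=ih$. This gives
$$\sum_i\mu_i\,ih=h\sum_j(u_j+q_j)^{\mathsf T}v_j\le CD .$$
Since $|B^{\mathsf T}(\Phi^{\mathsf T})^{i-1-j}g-e|\le Cih$, it follows with $\pi_j:=\sum_{i>j}\mu_i$ that
$$u_j=\pi_je+O(D),\qquad g^{\mathsf T}(Gu)_i=h\sum_{j<i}\pi_j+O(D\,ih).$$

The $\pi_j$ are nonnegative and nonincreasing, so feasibility implies $S\le\pi_0+CD$. If $\pi_0>0$, let $i$ be the first index with $\mu_i>0$. That constraint is active, and $\pi_j=\pi_0$ for $j<i$. Hence $\pi_0\le S+CD$, which also holds if $\pi_0=0$. Altogether,
$$|u_0-s_\Omega e|\le C\big(\Xi+\sqrt{s_\Omega\Xi}\big).\tag{16}$$

*Removal.* The minimum of $s_\Omega$ over all $\Omega$ is $s$. By (16) and Definition 3, the selected set satisfies
$$s_\Omega-C\big(\Xi+\sqrt{s_\Omega\Xi}\big)\le|u_0|\le s+C\big(\Xi+\sqrt{s\,\Xi}\big).$$
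This implies first $s_\Omega\le C(s+\Xi)$, and then $0\le s_\Omega-s\le C(\Xi+\sqrt{s\,\Xi})$. Substitution into (16) completes the proof. ∎

### Proof of Lemma 6

Lemma 5 implies $s_t\le2e^{\mathsf T}u_t+C\Xi_t$ and $|u_t|\le2s_t+C\Xi_t$. Summing the recursion for $y_t$ bounds $h\sum_{t<j}e^{\mathsf T}u_t$ from above. Together with (1), this gives for $j\le n$
$$|x_j|+h\sum_{t<j}s_t\le C\Big(y_j^++1+|x_0|+\omega+h\sum_{t<j}\Xi_t\Big).\tag{17}$$

If $y_t\ge\bar y$, then $s_t\le\sigma_t$, so $e^{\mathsf T}u_t\le2\sigma_t+C\Xi_t$. If $y_t<\bar y$, then $y_t+hs_t\le\bar y+h\sigma_t$. Since $hs_t\le C\Xi_t$, Lemma 5 gives in this case
$$y_t+he^{\mathsf T}u_t\le\bar y+h\sigma_t+C\sqrt h\,\Xi_t .$$
Sum the recursion from the last time before $j$ at which $y_t<\bar y$, or from time $0$ if there is none. The result is
$$y_j^+\le\bar y+y_0^++C\Big(\omega+\sqrt h\max_{t<j}\Xi_t+h\sum_{t<j}(\sigma_t+\Xi_t)\Big).$$

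Insert this into (17). Both $\sqrt h\max_tZ_t$ and $h\sum_tZ_t$ are at most $C_{\mathcal T}(h\sum_tZ_t^2)^{1/2}$. For small $h$, the term $C\sqrt h\max_{t<j}|x_t|$ is absorbed by the running maximum of the left-hand side. Gronwall's inequality finishes the proof. ∎

### Proof of Lemma 7

Let $W_i=V_i^{(k)}/\sqrt h$, a random walk with steps distributed as $\xi$, and let $U=2ys^{(k)}(y)$. For $z>0$, put $\gamma=z/(2Y)$, and let $i^*$ be the first $i$ with $W_i-\gamma i>Y$. Then $\mathbf P[U>z]=\mathbf P[i^*\le N]$.

Write $\psi(\vartheta)=\ln\mathbf E\exp(\vartheta\xi)\le\nu_1\vartheta^2/2$. The process $\exp(2\gamma(W_i-\gamma i)/\nu_1)$ is a supermartingale, so
$$\mathbf P[U>z]\le\exp(-z/\nu_1).\tag{18}$$
This proves the bounds on $\|s\|_q$. It also proves the two expansions unless $\eta:=Y^{-1/2}+y$ is small, which is assumed from now on.

Let $\eta\le z\le\sqrt Y$ and $n=\min\{N,\lceil Y^3\rceil\}$, so that $Y^2/n\le C\eta^2$. Since $\gamma$ is small, there is $\vartheta=2\gamma+O(\gamma^2)$ with $\psi(\vartheta)=\gamma\vartheta$. Tilt the law of the steps by $\exp(\vartheta\xi-\psi(\vartheta))$, as in [14, XII.4], and denote the new law by $\tilde{\mathbf P}$. Then
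$$\mathbf P[U>z]=\tilde{\mathbf E}\big[\exp(-\vartheta(W_{i^*}-\gamma i^*));\ i^*\le N\big].$$

Under $\tilde{\mathbf P}$, the steps $\xi-\gamma$ have mean at least $\gamma/2$ and bounded moments of every order. Since $\gamma n\ge4Y$, Chebyshev's inequality gives
$$\tilde{\mathbf P}[i^*>n]\le\frac C{\gamma^2n}\le\frac{C\eta^2}{z^2}.$$
By the eighth moment, one of the first $n$ steps exceeds $\sqrt Y$ with probability at most $C/Y$. Outside these two events, the overshoot over $Y$ is at most $\sqrt Y$. Hence
$$\exp\big(-\vartheta(Y+\sqrt Y)\big)\big(1-C\eta^2/z^2-C/Y\big)\le\mathbf P[U>z]\le\exp(-\vartheta Y).$$
Both exponents equal $-z+O(z/\sqrt Y)$, so
$$\big|\mathbf P[U>z]-\exp(-z)\big|\le C\exp(-z)\big((1+z)Y^{-1/2}+\eta^2/z^2\big).$$
Use the trivial bound for $z<\eta$, and (18) for $z>\sqrt Y$. It follows that
$$\int_0^\infty(1+z)\,\big|\mathbf P[U>z]-\exp(-z)\big|\,dz\le C\eta .$$

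The tail of the $(R+1)$-th largest of $K$ i.i.d. variables is a fixed polynomial of their common tail, and hence a Lipschitz function of it. So the first two moments of $2ys(y)$ differ by $O(\eta)$ from those of the corresponding order statistic of $K$ standard exponential variables. That statistic is distributed as $\sum_{j=R+1}^KE_j/j$, with independent standard exponentials $E_j$ [14, I.6]. Its mean is $\kappa$ and its variance is $\varsigma$. ∎
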